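# A short proof of the iteration complexity bound for the generalized accelerated gradient method in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Giselsson bounded the number of iterations that a dual accelerated gradient method with a step matrix needs to reach a given relative accuracy in distributed model predictive control (DMPC). The bound applies to strongly convex quadratic problems when the step matrix dominates the Hessian of the negative dual function, the method is cold-started, and the initial state lies in the feasible set scaled by a factor $\beta\in(0,1)$. We give a short, self-contained proof under the same assumptions. It uses the fact that the dual function is exactly quadratic: every step is a proximal point step, and the required multiplier estimates follow by rescaling the arguments of the dual function. The proof gives a smaller bound than the original one, and the same number of iterations certifies the primal variables.**

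## I. Introduction

In DMPC based on dual decomposition, each iteration costs a round of communication, so the number of iterations should be known before the controller runs. Accelerated gradient methods [12], [1], [14] are suited to this purpose because their $O(1/k^2)$ rate has explicit constants. They were applied to DMPC in [8], and iteration bounds for dual problems were studied in [13], [7].

In [5], Giselsson replaced the scalar step by a step matrix $L$, following [15], and derived an iteration bound for the resulting distributed method [5, Theorem 3]. The algorithm was later extended to more general constraints in [6]. The proof in [5], which is the only proof of the bound known to us, verifies a quadratic upper bound and then imports a convergence rate from [15] and a multiplier bound from [7]. It next splits the optimal multiplier into two components, writes the KKT system for them, estimates each component, and recombines the estimates.

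In this paper we prove the bound, under the assumptions of [5], without importing either result. Let $T$ denote the Hessian of the negative dual function. The proof has three short steps.

1. The method is a proximal point method in the seminorm of $L-T$. This gives the rate without the quadratic upper bound.
2. Rescaling an optimal multiplier $z^*$ shows that the optimal value is $\frac12\|z^*\|_T^2$. Rescaling $z^*$ together with the initial state bounds $\|z^*\|$. These two observations replace the KKT system and the imported multiplier bound.
3. The *relative* error is then governed by the single quotient $\|z^*\|_{L-T}/\|z^*\|_T$, which is estimated by an inequality valid for all vectors.

Working with this quotient also improves the result: the term $\sqrt{\kappa\zeta}$ in the bound of [5] becomes $\sqrt{\zeta-1}$.

Several ingredients are known. The constants, the plan of combining a rate with a multiplier bound, and the orthogonal splitting in step 3 come from [5], [7]. Viewing a gradient step on a quadratic as a proximal step is the surrogate idea of [4]; see [10], [3] for related rate analyses and [9] for accelerated proximal point methods. The telescoping in step 1 is that of [1], [14]. The second rescaling is a dual form of the Slater point argument, for which see [11]. Our contribution is the shorter route through these ideas and the sharper bound it gives.

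## II. Problem setup

After states and inputs are stacked over the horizon $N$, the DMPC problem with initial state $\bar x$ takes the form [5, Eq. (2)]

$$
V_N(\bar x):=\min_y\left\{\tfrac12y^THy \;:\; Ay=b\bar x,\ Cy\le d\right\}. \tag{1}
$$

Let $\mathbb X_N$ be the set of $\bar x$ for which (1) is feasible. We collect the multipliers in $z=(\lambda,\mu)$, which ranges over the cone $K:=\{(\lambda,\mu):\mu\ge0\}$, and put

$$
G:=\begin{bmatrix}A\\C\end{bmatrix},\qquad g:=\begin{bmatrix}b\bar x\\d\end{bmatrix},\qquad T:=GH^{-1}G^T .
$$

The Lagrangian is minimized by $y(z):=-H^{-1}G^Tz$, and the dual function is

$$
D_N(\bar x,z)=-\tfrac12z^TTz-\lambda^Tb\bar x-\mu^Td. \tag{2}
$$

### A. Assumptions and definitions

The following conditions, all of which are imposed in [5], hold throughout.

*Assumption 1:* $H$ is positive definite, all entries of $d$ are positive, $A$ has full row rank, and $G^TG$ is invertible. The step matrix $L$ is positive definite and $L\succeq T$.

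We set

$$
E:=L-T\succeq0,\qquad \Phi:=AH^{-1}A^T,\qquad P:=b^T\Phi^{-1}b .
$$

*Definition 1:* As in [5], $\kappa\ge1$ is the smallest number such that $V_N(x)\le\frac\kappa2x^TPx$ for all $x\in\mathbb X_N$.

Since $d>0$, scaling a feasible point of (1) shows that $\beta\mathbb X_N\subseteq\mathbb X_N$ for $\beta\in(0,1)$.

### B. Notation

For $S\succeq0$ we write $\langle u,v\rangle_S=u^TSv$ and $\|u\|_S=\sqrt{u^TSu}$. Without a subscript, $\|\cdot\|$ is the Euclidean or the spectral norm. For a fixed $\bar x\in\mathbb X_N$, we abbreviate

$$
V:=V_N(\bar x),\qquad D(z):=D_N(\bar x,z),\qquad p:=\bar x^TP\bar x,
$$

and $y^*$ denotes the solution of (1). Expanding the square gives weak duality with a remainder: for $z\in K$,

$$
V-D(z)=\tfrac12\|y^*-y(z)\|_H^2+z^T(g-Gy^*)\ \ge\ \tfrac12\|y^*-y(z)\|_H^2. \tag{3}
$$

An *optimal multiplier* is a point $z^*=(\lambda^*,\mu^*)\in K$ with $D(z^*)=V$. By (3), it maximizes $D$ over $K$. Every feasible convex quadratic program with finite optimal value has one [2, §5.2.3]. Below, $z^*$ is any optimal multiplier.

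## III. Distributed algorithm

*Algorithm 1:* Choose $z^0$ and put $z^{-1}=z^0$. For $k\ge0$, compute $y^k=y(z^k)$ and

$$
v^k=z^k+\frac{k-1}{k+2}\,(z^k-z^{k-1}), \tag{4}
$$

$$
z^{k+1}=\arg\min_{z\in K}\big\|z-v^k-L^{-1}\nabla D(v^k)\big\|_L^2 . \tag{5}
$$

Here $\nabla D(v^k)=Gy(v^k)-g$. If $L$ has one diagonal block for each local multiplier $\lambda_i$ and $\mu_i$, then (5) separates over the subsystems, and the iteration is [5, Algorithm 1]. The analysis does not use this structure. We denote the dual error by $e_k:=V-D(z^k)$.

*Theorem 1:* Let $\bar x\in\mathbb X_N$. For every $z^0$ and every $k\ge1$,

$$
\tfrac12\|y^k-y^*\|_H^2\ \le\ e_k\ \le\ \frac{2\|z^*-z^0\|_E^2}{(k+1)^2}. \tag{6}
$$

*Proof.* The left inequality is (3). For the right one, let $u\in K$. The optimality condition for (5) is

$$
\big(\nabla D(v^k)-L(z^{k+1}-v^k)\big)^T(u-z^{k+1})\le0 .
$$

Since $D$ is quadratic, the first factor equals $\nabla D(z^{k+1})-E(z^{k+1}-v^k)$. Concavity of $D$ therefore gives

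$$
D(u)-D(z^{k+1})\le\langle z^{k+1}-v^k,\,u-z^{k+1}\rangle_E\le\tfrac12\|v^k-u\|_E^2-\tfrac12\|z^{k+1}-u\|_E^2 . \tag{7}
$$

Take $u=(kz^k+2z^*)/(k+2)\in K$, and put $w^k:=(k+1)z^k-(k-1)z^{k-1}-2z^*$. Then

$$
v^k-u=\frac{w^k}{k+2},\qquad z^{k+1}-u=\frac{w^{k+1}}{k+2},\qquad V-D(u)\le\frac{k}{k+2}\,e_k,
$$

the last by concavity. Substitution in (7) yields

$$
2(k+2)^2e_{k+1}+\|w^{k+1}\|_E^2\le2k(k+2)\,e_k+\|w^k\|_E^2 .
$$

For $k\ge1$ we have $e_k\ge0$ and $k(k+2)\le(k+1)^2$, so $2(k+1)^2e_k+\|w^k\|_E^2$ is nonincreasing. By the case $k=0$, its value at $k=1$ is at most $\|w^0\|_E^2=4\|z^0-z^*\|_E^2$. □

## IV. Lagrange multiplier norm bounds

We first estimate $z^*$ in the Euclidean norm and in the seminorm of $T$. As in [5], let $d_{\min}$ be the smallest entry of $d$, let $\Psi:=\Phi^{-1}AH^{-1}C^T$, and put

$$
h:=h_\beta(\bar x)=\left\|\begin{bmatrix}\Psi\\I\end{bmatrix}\right\|\frac{(\kappa-1)\,p}{2(1-\beta)d_{\min}}+\|\Phi^{-1}b\bar x\| . \tag{8}
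$$

*Lemma 1:* Let $\beta\in(0,1)$ and $\bar x\in\beta\mathbb X_N$. Then

$$
\|z^*\|_T^2=2V\ge p\qquad\text{and}\qquad\|z^*\|\le h .
$$

*Proof.* The point $\hat z:=(-\Phi^{-1}b\bar x,\,0)\in K$ has $D(\hat z)=p/2$, so $2V\ge p$. The function $D(tz^*)=-\frac12t^2\|z^*\|_T^2-t\,g^Tz^*$ is maximal over $t\ge0$ at $t=1$. Hence $-g^Tz^*=\|z^*\|_T^2$, and $V=D(z^*)=\frac12\|z^*\|_T^2$.

Next, divide both arguments of (2) by $\beta$. Weak duality at $\bar x/\beta\in\mathbb X_N$ and Definition 1 give, for every $z=(\lambda,\mu)\in K$,

$$
D(z)+(1-\beta)\,d^T\mu=\beta^2D_N(\bar x/\beta,\,z/\beta)\le\beta^2V_N(\bar x/\beta)\le\frac{\kappa p}{2}. \tag{9}
$$

With $z=z^*$ and $D(z^*)\ge p/2$, this yields

$$
d_{\min}\|\mu^*\|\le d^T\mu^*\le\frac{(\kappa-1)p}{2(1-\beta)} .
$$

Finally, $\lambda$ is unconstrained, so $\nabla_\lambda D(z^*)=0$. This reads $\lambda^*=-\Phi^{-1}b\bar x-\Psi\mu^*$, that is,

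$$
z^*=\hat z+\begin{bmatrix}-\Psi\\I\end{bmatrix}\mu^* .
$$

The sign of $\Psi$ does not affect the norm of this matrix, so the triangle inequality gives $\|z^*\|\le h$. □

It remains to pass to the seminorm of $E$. Let the columns of $Z$ be an orthonormal basis of $\ker G^T$, and put $\nu:=\|Z^TLZ\|$, with $\nu=0$ if the kernel is trivial. Let $\zeta$ be the smallest number such that

$$
G^TLG\preceq\zeta\,G^TTG. \tag{10}
$$

It is finite because $G^TTG=(G^TG)H^{-1}(G^TG)\succ0$, and $\zeta\ge1$ because $L\succeq T$.

*Lemma 2:* Every vector $z$ satisfies

$$
\|z\|_E\le\sqrt{\zeta-1}\,\|z\|_T+\sqrt{\nu\left(\|z\|^2-\frac{\|z\|_T^2}{\|T\|}\right)} .
$$

*Proof.* Write $z=Gr+Zs$, an orthogonal sum. Since $TZ=0$, we have $\|Gr\|_T=\|z\|_T$ and $Z^TEZ=Z^TLZ$. Thus $\|Gr\|_E^2\le(\zeta-1)\|z\|_T^2$ by (10), and

$$
\|Zs\|_E^2\le\nu\|s\|^2=\nu\big(\|z\|^2-\|Gr\|^2\big)\le\nu\big(\|z\|^2-\|z\|_T^2/\|T\|\big).
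$$

The triangle inequality for $\|\cdot\|_E$ finishes the proof. □

## V. Iteration bounds

Part 2 of the next theorem contains [5, Theorem 3], and part 1 is the sharper estimate from which it follows.

*Theorem 2:* Let $\beta\in(0,1)$ and $\bar x\in\beta\mathbb X_N$, and start Algorithm 1 at $z^0=0$. If $p=0$, then $e_k=0$ for all $k$. If $p>0$, the following hold.

1) For every $k\ge1$,

$$
\frac{e_k}{V}\le\frac{4\Gamma^2}{(k+1)^2},\qquad\text{where}\quad\Gamma:=\sqrt{\nu\left(\frac{h^2}{p}-\frac1{\|T\|}\right)}+\sqrt{\zeta-1}. \tag{11}
$$

2) Let $\epsilon_v>0$. For every iteration number $k$ with

$$
k\ge k_v(\bar x):=\frac{2}{\sqrt{\epsilon_v}}\left(\sqrt{\|Z^TLZ\|\left[\frac{h_\beta(\bar x)^2}{\bar x^TP\bar x}-\frac1{\|L\|}\right]}+\sqrt{\kappa\zeta}\right)-1, \tag{12}
$$

we have

$$
D(z^*)-D(z^k)\le\epsilon_vD(z^*)\qquad\text{and}\qquad\|y^k-y^*\|_H^2\le\epsilon_v\|y^*\|_H^2 .
$$

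*Proof.* If $p=0$, then $b\bar x=0$ and $h=0$. Hence $z^*=0=z^0$ by Lemma 1, and Theorem 1 applies.

Let $p>0$. By Lemma 1, $\|z^*\|_T^2=2V>0$ and $\|z^*\|^2/\|z^*\|_T^2\le h^2/p$. Theorem 1 and then Lemma 2 give

$$
\frac{e_k}{V}\le\frac{4}{(k+1)^2}\left(\frac{\|z^*\|_E}{\|z^*\|_T}\right)^2\le\frac{4\Gamma^2}{(k+1)^2},
$$

which is part 1.

Since $\|T\|\le\|L\|$ and $\zeta-1\le\kappa\zeta$, condition (12) implies $k+1\ge2\Gamma/\sqrt{\epsilon_v}$. So $e_k\le\epsilon_vV$ if $k\ge1$. If $k=0$ satisfies (12), then $\epsilon_v\ge4\kappa\zeta>1$, and $e_0=V\le\epsilon_vV$. The primal statement follows from (3) and $2V=\|y^*\|_H^2$. □

The proof of the iteration bound is now complete. The two remarks below are not needed for it.

*Remark 1:* The other two theorems of [5] follow as well. Both rates in [5, Theorem 1] are consequences of (6), since $E\preceq L$ and $H\succeq\sigma_{\min}(H)I$. For [5, Theorem 2], let $\bar x\in\beta\mathbb X_N$, $\tau:=\|z^*\|_T$ and $a:=\sqrt{\nu(h^2-p/\|L\|)}$. Then $\tau^2=2V\le\kappa p$, and Lemmas 1 and 2 give

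$$
\|z^*\|_L^2=\tau^2+\|z^*\|_E^2\le\tau^2+\big(\sqrt{\zeta-1}\,\tau+a\big)^2\le\big(\sqrt\zeta\,\tau+a\big)^2\le\big(\sqrt{\kappa\zeta p}+a\big)^2 .
$$

*Remark 2:* A better test point in (9) halves the first term of $h$. The ray $\hat z+t(z^*-\hat z)$, $t\ge0$, lies in $K$. Along it, $D$ is a polynomial of degree at most two with a maximum at $t=1$, so $D(2z^*-\hat z)=D(\hat z)=p/2$. Taking $z=2z^*-\hat z$ in (9) gives

$$
d^T\mu^*\le\frac{(\kappa-1)p}{4(1-\beta)}. \tag{13}
$$

Lemma 1 and Theorem 2 therefore remain true when the factor $2$ in the denominator of (8) is replaced by $4$.

## VI. Numerical example

We compare the bounds on an instance of (1) that can be solved by hand. Consider one step $x_1=\bar x+u_0$ of a scalar system, with $y=(x_1,u_0)$, $H=I$, $|x_1|\le3$ and $|u_0|\le1$. Then $\mathbb X_N=[-4,4]$ and $P=1/2$. The constraints are inactive for $|\bar x|<2$. For $2\le\bar x\le4$ the solution has $u_0=-1$, the only possibly nonzero entry of $\mu^*$ for $\bar x<4$ is $\bar x-2$, and $2V/p=1+(1-2/\bar x)^2$. By symmetry, $\kappa=5/4$.

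The matrix $G^TG$ has eigenvalues $2$ and $4$. Thus $L=4I$ is admissible, with $\|T\|=\nu=4$ and $\zeta=2$. Take $\beta=2/3$ and $\bar x=8/3$, so that $p=32/9$ and $h=\frac43(1+\sqrt2)$. For $\epsilon_v=0.01$ the guaranteed iteration counts are as follows.

| Bound | Iterations |
|---|---|
| (12), as in [5] | 96 |
| (11) | 85 |
| (11) with Remark 2 | 63 |

Both sides of (13) equal $2/3$ in this instance, so the constant $4$ in (13) cannot be increased.

## VII. Conclusions and future work

The iteration bound of [5] follows from one telescoping inequality, two rescalings of the dual function and one orthogonal splitting. The argument also lowers the bound and covers the primal variables. Since the rate (6) depends on $L$ only through $L-T$, a natural next question is whether choosing a structured step matrix to minimize $\Gamma$, rather than its trace as in [5], reduces the number of iterations in practice.
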